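# Exactly Safe Multi-view Clustering: The Optimal Price of Never Losing True Accuracy under View Increase

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Liu call a multi-view clustering method safe if a new view never lowers its clustering performance. Since labels are unavailable, they prove safeness for a clustering loss instead. We solve the original problem for true accuracy, with no labels and no assumption on the views or on the ground truth. We construct randomized rules whose expected accuracy never decreases, for all ground truths at once. Their price is that they retain only a fraction of each view's gain over chance. For $p$ views and $K$ clusters, we determine the best worst-case fraction exactly. On a given dataset, a semidefinite program determines the best fraction up to a factor depending only on $K$. Our main result concerns views that arrive one at a time. For fixed $K$ and $n$ samples, any fractions attainable in hindsight are attained by a polynomial-time, exactly safe rule up to a factor $O(\sqrt{\log n})$, however many views arrive. This factor is necessary already for two clusters. The proof also shows that the optimal competitive ratio of online matrix factorization is $\Theta(\sqrt{\log n})$.

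## 1. Introduction

Multi-view datasets grow as new descriptors are added, and a clustering method can become less accurate as a result. Tang and Liu [1] documented this effect and asked for *safe multi-view clustering*: after a view is added, a model should be no worse than it was before, and no worse than it is on the new view alone. Their theorems establish this for the training loss and, up to a vanishing term, for its expectation. They suggest that this may be the best guarantee available without labels.

However, a lower loss does not imply a higher accuracy. One can close this gap by assuming a statistical model, such as conditional independence of the views. Such assumptions are doubtful when all views are descriptors of one image, and safeness is needed most when the model is wrong. We therefore ask whether true accuracy can be protected with no assumption at all.

A rule that ignores its input never gets worse, so the real question is how much a safe rule can *retain* from each view. We give three answers.

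- **Worst case.** We find the exact optimal retention rate for every $p$ and $K$. For two clusters it is asymptotic to $\sqrt{2/(\pi p)}$, whereas picking a random view guarantees $1/p$.
- **Each dataset.** The optimal rate is governed by the smallest matrix that dominates the co-association matrices of all views. It can stay bounded away from zero for arbitrarily many views.
- **View increase.** An exactly safe rule that does not know the future views competes with every method that does. For fixed $K$ it loses a factor $O(\sqrt{\log n})$, and we prove a matching lower bound for $K=2$.

## 2. Related Work

**Multi-view and Consensus Clustering.** Reliable multi-view clustering [2] uses a max-min program over candidate clusterings, with a guarantee that requires a relation between the candidates and the ground truth. Co-association matrices are a standard fusion tool [3]. Label-free guarantees are known under conditional independence [4], and for closeness to the optimizer of a loss [5]. The work in [6] uses conflicting labelings to show a floor for label-free selection.

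**Safeness and Monotonicity.** Safe semi-supervised learning [7] and minimax aggregation of classifiers [8] restrict the possible labelings. Monotone learners [9, 10] never get worse as the number of *labeled samples* grows. We allow all labelings, use no labels, and let the number of views grow.

**Codes, Factorization Norms and Rounding.** The constant in Theorem 2 comes from the optimal success probability of classical random access codes [11, 12]. What we add there is its validity for every ground truth and its compatibility with exact safeness. For two clusters, Theorems 1(b) and 3 are forms of Pietsch domination and of Grothendieck's comparison between the nuclear and $\gamma_2$ norms [13, 14]. Our rounding adapts hyperplane rounding [15] in its martingale form [16].

Nikolov, Tang and Ullman [17] introduced online matrix factorization and obtained a polylogarithmic competitive ratio. To our knowledge the optimal ratio was not known. Our algorithm combines matrix square roots, as in AdaGrad [18], with exponential weights, as in online load balancing [19]. The new step is to couple them through a matrix geometric mean whose increases are kept and whose decreases are ignored.

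## 3. The Proposed Method

We first fix notation and definitions. We then present a general framework, a concrete rule within it, and the analysis of that rule. All proofs are in the appendix.

### 3.1. Notations

There are $n\ge2$ samples and $K\ge2$ clusters. A *partition* is a row-stochastic matrix $Z\in[0,1]^{n\times K}$, such as a softmax output. It is *hard* if its entries are 0 or 1. We write $J$ for an all-ones matrix, $\bar Z=Z-J/K$, and $H=I-J/K\in\mathbb R^{K\times K}$. The symbol $\preceq$ denotes the positive semidefinite order.

The ground truth $Y$ is an arbitrary unknown partition. Accuracy and gain over chance are
$$\mathrm{ACC}(Z,Y)=\frac1n\max_\Pi\langle Z\Pi,Y\rangle,\qquad \mathrm{gain}(Z,Y)=\mathrm{ACC}(Z,Y)-\frac1K=\frac1n\max_\Pi\langle\bar Z\Pi,Y\rangle,$$
where $\Pi$ ranges over permutation matrices. The gain is nonnegative.

Step $t$ supplies a hard *candidate* partition $C_t$. It may come from the new view alone, or from any model trained on the views seen so far. Several candidates for one view are simply listed in turn. The candidates are arbitrary but do not depend on our random choices. A *rule* outputs a random partition $Z_t$ without seeing later candidates. Expectations are over the rule's own randomness.

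### 3.2. Definitions

The first definition concerns the comparison with the past.

**Definition 1 (Exact Safeness).** *A rule is exactly safe if $\mathbb E\,\mathrm{ACC}(Z_t,Y)\ge\mathbb E\,\mathrm{ACC}(Z_{t-1},Y)$ for every candidate sequence, every $t\ge2$ and every $Y$.*

The second concerns the comparison with the new view.

**Definition 2 (Retention).** *A random partition $Z$ retains $C$ at rate $r$ if $\mathbb E\,\mathrm{gain}(Z,Y)\ge r\,\mathrm{gain}(C,Y)$ for every $Y$.*

Views may differ in importance, so we let each $C_t$ arrive with a *demand* $r_t\in[0,1]$.

**Definition 3 (Feasibility).** *The sequence $(C_t,r_t)_{t\le p}$ is feasible if a single random partition retains every $C_t$ at rate $r_t$.*

This partition may be chosen in hindsight, from the raw features, with unlimited computation. If an exactly safe rule retains each $C_t$ at rate $r_t$ on arrival, then its last output witnesses feasibility. Feasibility is thus a limit on every safe method.

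**Remark 1.** Drawing a hard label independently from each row of $Z$ changes the expected accuracy by an amount in $[0,\delta_n]$, where $\delta_n=\sqrt{K/n}$. Hard outputs therefore keep all our retention guarantees, and are safe up to $\delta_n$ between any two steps.

### 3.3. General Framework of Exactly Safe Multi-view Clustering

Both requirements involve the unknown $Y$. The following theorem replaces them with conditions that do not.

**Theorem 1.** *(a) A rule whose outputs form a martingale is exactly safe. Its expected purity and its expected mutual information with the ground truth are also nondecreasing.*

*(b) For every random partition $Z$, candidate $C$ and $r\in[0,1]$,*
$$\max_Y\big[r\,\mathrm{gain}(C,Y)-\mathbb E\,\mathrm{gain}(Z,Y)\big]=\min_\Pi\frac1n\sum_{i=1}^n\max_a\big(r\bar C-\mathbb E[\bar Z\Pi]\big)_{ia},\tag{1}$$
*where $\Pi$ ranges over random permutation matrices coupled with $Z$. In particular, $Z$ retains $C$ at rate $r$ if and only if $\mathbb E[\bar Z\Pi]=r\bar C$ for some such $\Pi$.*

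Our first rule within this framework is **padded voting**, for a known number $p$ of candidates. Rename the clusters of each candidate by an independent uniform permutation. At step $t$, each sample has $t$ votes. Its row of $Z_t$ is the law of the plurality winner after $p-t$ independent uniform votes are added, with ties broken uniformly.

Let $m_{p,K}$ be the expected largest load when $p$ balls are thrown independently and uniformly into $K$ bins, and put
$$\rho(p,K)=\frac{K\,m_{p,K}/p-1}{K-1}.$$

**Theorem 2.** *Padded voting is exactly safe, and $Z_t$ retains each of $C_1,\dots,C_t$ at rate $\rho(p,K)$. For $n=K^p$, there are candidates that no random partition retains at a larger common rate, even if only hard ground truths are considered.*

Given one candidate alone, padded voting has exactly $\rho(p,K)$ times its gain. Hence it satisfies both clauses of the definition in [1], for expected true accuracy. We have $\rho(2,K)=1/2$ and $\rho(p,2)\sim\sqrt{2/(\pi p)}$.

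### 3.4. Co-association-based Safe Multi-view Clustering

Padded voting pays for $p$ unrelated views even when the views are closely related. Our second rule adapts to the data and does not need to know $p$. It has two modules.

**Covering module.** This module receives the scaled co-association matrices $M_t=r_t^2C_tC_t^\top$ and builds increasing matrices $X_t$ that dominate them. For positive definite $D$ and $S$, let
$$T(D,S)=D^{-1/2}\big(D^{1/2}SD^{1/2}\big)^{1/2}D^{-1/2}.$$
Set $B=1+13\ln(2n)$ and $\lambda=1/(nB)$, and start from $X=D=S=I$. When $M_t$ arrives, repeat the following until $T(D,S)\succeq M_t$.

1. Let $u$ be a top unit eigenvector of $M_t^{1/2}T(D,S)^{-1}M_t^{1/2}$. Put $c=M_t^{1/2}u$ and $S'=S+\lambda cc^\top$.
2. Put $X'=X+T(D,S')-T(D,S)$.
3. Let $D'$ be diagonal with $D'_{ii}=\exp((X'_{ii}-1)/13)$.
4. If $\operatorname{tr}D'>2n$, stop updating permanently. Otherwise replace $(X,D,S)$ by $(X',D',S')$.

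Then output $X_t=X$. Each test and update takes polynomial time, counting eigendecompositions as standard operations.

**Rounding module.** This module receives matrices $0=V_0\preceq V_1\preceq\cdots$. Starting from $G_0=0$, it forms $G_t\in\mathbb R^{n\times K}$ by adding independent $N(0,V_t-V_{t-1})$ vectors to the columns of $G_{t-1}$. With $\xi\sim N(0,1)$, it sets
$$(\Psi_t)_{ij}=\mathbb E_\xi\operatorname{sign}\Big((G_t)_{ij}+\sqrt{1-(V_t)_{ii}}\;\xi\Big),\qquad Z_t=\frac JK+\frac{\Psi_tH}{2(K-1)}.\tag{2}$$
If $(V_t)_{ii}>1$, row $i$ of $\Psi_t$ is instead *frozen* at its previous value, with $\Psi_0=0$.

The **co-association rule** with parameter $\varepsilon\in[1/n,1)$ feeds $V_t=X_t/b$ to the rounding module, where $b=1+13\ln(2/\varepsilon)$.

### 3.5. Theoretical Analysis

We first determine what is possible in hindsight. Define
$$\gamma^2=\min\big\{\max_iX_{ii}\;:\;X\succeq r_t^2C_tC_t^\top\text{ for all }t\le p\big\}.\tag{3}$$

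**Theorem 3.** *If $(C_t,r_t)_{t\le p}$ is feasible, then $\gamma\le1$. Conversely, if $\gamma\le1$, then the demands $r_t/(4\pi K)$ are feasible.*

Solving (3) again after each view does not give a safe rule, because the successive solutions need not increase. The covering module enforces this at a logarithmic cost.

**Theorem 4.** *Let $M_1,M_2,\dots$ be positive semidefinite with diagonal entries at most 1. The covering module makes at most $39n^2B$ updates in total. Its outputs satisfy $X_1\preceq X_2\preceq\cdots$ and*
$$\sum_{i=1}^n\exp\big(((X_t)_{ii}-1)/13\big)\le2n.\tag{4}$$
*If some matrix with diagonal entries at most 1 dominates $M_1,\dots,M_t$, then $X_t\succeq M_t$.*

Combining the two modules gives the main result.

**Theorem 5.** *The co-association rule is exactly safe on every input. If $\gamma\le1$, and in particular if the sequence is feasible, then for every $t$ and $Y$,*
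$$\mathbb E\,\mathrm{gain}(Z_t,Y)\ \ge\ \frac{\max_{s\le t}r_s\,\mathrm{gain}(C_s,Y)}{4\pi K\sqrt{1+13\ln(2/\varepsilon)}}-\varepsilon.\tag{5}$$
*For $\varepsilon=1/n$, the additive term can be dropped. Thus all feasible demands are met up to a factor $O(K\sqrt{\log n})$, for any number of views.*

No rule improves the dependence on $n$, whatever its running time.

**Theorem 6.** *Let $K=2$ and let $n$ be sufficiently large. Suppose that on every feasible sequence, for every hard $Y$, every $t$ and every $s<t$, a rule satisfies*
$$\mathbb E\,\mathrm{gain}(Z_t,Y)\ge\mathbb E\,\mathrm{gain}(Z_s,Y)-\delta_n,\qquad \mathbb E\,\mathrm{gain}(Z_t,Y)\ge\beta r_t\,\mathrm{gain}(C_t,Y)-\delta_n.$$
*Then $\beta\le c_0/\sqrt{\log n}$ for an absolute constant $c_0$.*

These results have a consequence outside clustering. In online matrix factorization, vectors $q_t\in\mathbb R^n$ arrive one at a time. After each one, the algorithm appends rows to a matrix $R$ so that $q_t=R^\top\ell_t$ for some $\|\ell_t\|_2\le1$. Its cost is the largest column norm of $R$. The offline optimum is the $\gamma_2$ norm of the matrix with rows $q_1,\dots,q_t$.

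**Corollary 1.** *The optimal competitive ratio of deterministic online matrix factorization is $\Theta(\sqrt{\log n})$.*

## 4. Examples

Let $\gamma_*$ be the value of $\gamma$ when all demands equal 1. By Theorem 3, the best common retention rate lies between $1/(4\pi K\gamma_*)$ and $1/\gamma_*$. To apply Theorem 5, one takes $r_t=1/\gamma_0$ for any upper bound $\gamma_0\ge\gamma_*$. In each case below the bound is independent of $p$, and the rule need not know the underlying structure.

**Shared Micro-clusters.** Suppose every cluster is a union of cells of one partition into $d$ cells, with indicator matrix $P$. Then $C_tC_t^\top\preceq d\,PP^\top$, so $\gamma_*\le\sqrt d$.

**Local Revisions.** Suppose $C_t=C_0+E_t+E_t'$, where $E_t$ and $E_t'$ record relabelings of a base partition $C_0$. Assume that each sample is affected by at most $s$ of the $E_t$, and that each $E_t'$ affects at most $s$ samples. Then
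$$C_tC_t^\top\preceq3\Big(C_0C_0^\top+\sum_kE_kE_k^\top+2sI\Big),$$
so $\gamma_*\le\sqrt{3+12s}$.

**A Hidden Ordering.** Suppose every cluster is an interval in one unknown ordering of the samples, and let $\ell=\lceil\log_2n\rceil+1$. An interval is a disjoint union of at most $2\ell$ dyadic blocks, and a sample lies in $\ell$ blocks. Taking $X=2\ell\sum_g\mathbf 1_g\mathbf 1_g^\top$ over all blocks $g$ gives $\gamma_*\le\sqrt2\,\ell$.

## 5. Conclusion

True accuracy can be protected against view increase without labels or modeling assumptions, provided that the rule holds back part of each view's gain. We determined this price exactly in the worst case, and up to a factor $O(K)$ on every dataset. For fixed $K$, not knowing the future views costs a further factor $O(\sqrt{\log n})$, which is optimal for two clusters.

The guarantees hold in expectation, and the constants in Theorem 5 are too large for direct practical use. The optimal dependence on $K$ remains open, as does an online rule that competes with the additive guarantees described by (1).

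## Appendix

### A. Proofs of Theorem 1 and Remark 1

**Part (a).** Fix $Y$. Accuracy is a maximum of linear functions of $Z$, and purity $\frac1n\sum_j\max_a(Z^\top Y)_{ja}$ is a sum of such maxima. The joint law $Z^\top Y/n$ has a fixed class marginal, so its mutual information is also convex in $Z$. The conditional Jensen inequality proves all three claims.

**Part (b).** Let $\mathcal M$ be the set of matrices $\mathbb E[\bar Z\Pi]$ over all couplings. The conditional laws of $\Pi$ given $Z$ form a convex, weak-* compact subset of $L^\infty$. Hence $\mathcal M$ is convex and compact. Choosing the best permutation for each value of $Z$ gives
$$\max_{M\in\mathcal M}\langle M,Y\rangle=n\,\mathbb E\,\mathrm{gain}(Z,Y).$$
This quantity is invariant under column permutations of $Y$, so the permutation in $\mathrm{gain}(C,Y)$ can be absorbed into $Y$. The left side of (1) therefore equals
$$\frac1n\max_Y\min_{M\in\mathcal M}\langle r\bar C-M,Y\rangle.$$
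Exchanging the two operations by the minimax theorem and maximizing over each row of $Y$ gives (1). Each row of $r\bar C-M$ sums to zero, so its maximum is nonnegative and vanishes only if the row does. This proves the last assertion. ∎

**Remark 1.** Let $\hat Z$ be the sampled hard partition, and condition on $Z$. The lower bound is Jensen's inequality. For the upper bound, put $W=(\hat Z-Z)^\top Y$. Independence gives $\mathbb E\|W_{:,a}\|_2^2\le\sum_iY_{ia}^2$. The expected increase in accuracy is thus at most
$$\frac1n\sum_a\mathbb E\|W_{:,a}\|_2\le\frac1n\Big(K\sum_{i,a}Y_{ia}^2\Big)^{1/2}\le\sqrt{K/n}.\qquad∎$$

### B. Proof of Theorem 2

Let $c_t(i)$ be the label of sample $i$ in $C_t$, and let $\sigma_t$ be the renaming. Given the earlier renamings, the vote $\sigma_t(c_t(i))$ is uniform, just like the padding vote that it replaces. So each row of $Z_t$ is a martingale, and Theorem 1(a) applies.

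Among $p$ independent uniform votes, the winner agrees with any specified vote with probability $m_{p,K}/p$, by symmetry. Fix $s\le t$ and condition on $\sigma_s$. The other votes of sample $i$ remain independent and uniform. Hence the conditional mean of row $i$ of $Z_t$ puts mass $m_{p,K}/p$ on $\sigma_s(c_s(i))$ and spreads the rest evenly. Undoing $\sigma_s$ by a permutation matrix $\Pi_s$ gives $\mathbb E[\bar Z_t\Pi_s]=\rho(p,K)\bar C_s$. Retention follows from Theorem 1(b).

For the converse, index the samples by $x\in[K]^p$ and let $c_t(x)=x_t$. Fix a partition $Z$, and let $\sigma_t$ be its best matching with $C_t$. Then
$$\sum_{t=1}^p\mathrm{ACC}(Z,C_t)=\frac1n\sum_x\sum_jZ_{xj}\,\#\{t:\sigma_t(x_t)=j\}\le m_{p,K},$$
because the values $\sigma_t(x_t)$ are independent and uniform when $x$ is uniform. For random $Z$, some $t$ therefore has $\mathbb E\,\mathrm{ACC}(Z,C_t)\le m_{p,K}/p$. Take $Y=C_t$, for which $\mathrm{gain}(C_t,Y)=1-1/K$. ∎

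### C. The Rounding Module and the Proof of Theorem 3

**Lemma 1.** *The outputs (2) are partitions and form a martingale. Suppose that $V_t\succeq s^2CC^\top$ for a hard partition $C$ and some $s\in[0,1]$, and that $f$ rows are frozen at step $t$. Then for every $Y$,*
$$\mathbb E\,\mathrm{gain}(Z_t,Y)\ge\frac{s}{4\pi K}\,\mathrm{gain}(C,Y)-\frac fn.$$

*Proof.* Each row and column of $H$ sums to zero and has $\ell_1$ norm $2(K-1)/K$. Since $|(\Psi_t)_{ij}|\le1$, the matrix $Z_t$ is a partition.

For an unfrozen row $i$, the increment of $G_{ij}$ at step $t$ and the noise in (2) are independent centered Gaussians of total variance $1-(V_{t-1})_{ii}$. So the conditional mean of $(\Psi_t)_{ij}$ is $(\Psi_{t-1})_{ij}$. Frozen rows stay constant. This proves the martingale property.

Since $V_t\succeq s^2CC^\top$, we may realize $G_t=sC\Gamma+G'$. Here $\Gamma\in\mathbb R^{K\times K}$ has independent standard normal entries, and $G'$ is independent of $\Gamma$ with independent $N(0,V_t-s^2CC^\top)$ columns. Define
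$$Q=\frac JK+\frac{K}{4(K-1)^2}\,H\operatorname{sign}(\Gamma)^\top H.$$
The second term has zero row and column sums and entries of absolute value at most $1/K$. Thus $Q$ is doubly stochastic.

For an unfrozen row $i$, the argument of the sign in (2) is standard normal. Its correlation with $\Gamma_{ak}$ is $sC_{ia}$ if $k=j$, and zero otherwise. Standard normals with correlation $s$ have sign correlation $\frac2\pi\arcsin s$. Since $\operatorname{tr}H=K-1$,
$$\mathbb E\big[\Psi_tH\operatorname{sign}(\Gamma)^\top\big]_{ia}=(K-1)\tfrac2\pi\arcsin(s)\,C_{ia}.$$
Using $HJ=0$, $H^2=H$ and $CH=\bar C$, we find that $\mathbb E[\bar Z_tQ]$ agrees with $\kappa\bar C$ on unfrozen rows, where
$$\kappa=\frac{K\arcsin s}{4\pi(K-1)^2}\in\Big[\frac{s}{4\pi K},1\Big].$$
On a frozen row, $\mathbb E[\bar Z_tQ]-\kappa\bar C$ is a difference of two probability vectors, so its entries are at least $-1$.

Let $\Pi$ attain $\mathrm{gain}(C,Y)$. By Birkhoff's theorem, $Q\Pi$ is a convex combination of permutation matrices. Hence $\mathrm{gain}(Z_t,Y)\ge\frac1n\langle\bar Z_tQ\Pi,Y\rangle$, and taking expectations finishes the proof. ∎

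**Proof of Theorem 3.** Let $Z$ witness feasibility. By Theorem 1(b), $r_t\bar C_t=\mathbb E[\bar Z\Pi_t]$ for some $\Pi_t$. Jensen's inequality gives $r_t^2\|\bar C_t^\top x\|^2\le\mathbb E\|\bar Z^\top x\|^2$ for all $x$. Every partition satisfies $ZZ^\top=\bar Z\bar Z^\top+J/K$. Therefore $X=\mathbb E[ZZ^\top]$ dominates every $r_t^2C_tC_t^\top$, and its diagonal entries are at most 1.

Conversely, apply Lemma 1 with all $V_t$, $t\ge1$, equal to an optimizer of (3). No row freezes, and the output is the same at every step. ∎

### D. Proofs of Theorems 4 and 5

Put $F(D,S)=\operatorname{tr}\big(D\,T(D,S)\big)=\operatorname{tr}(D^{1/2}SD^{1/2})^{1/2}$.

**Lemma 2.** *For positive definite $D$, $S$ and $W$:*

*(i) $T$ is increasing in $S$ and decreasing in $D$, while $F$ is increasing in both.*

*(ii) $F$ is concave in $S$, with gradient $\frac12T^{-1}$.*

*(iii) $F(D,S)^2\le\operatorname{tr}(DW)\operatorname{tr}(SW^{-1})$.*

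*Proof.* We use the standard facts that $A\mapsto A^{1/2}$ preserves the positive semidefinite order, $A\mapsto A^{-1/2}$ reverses it, and $\operatorname{tr}A^{1/2}$ is concave with gradient $\frac12A^{-1/2}$ [20].

The matrix $T$ is the unique positive definite solution of $TDT=S$. It therefore also equals $S^{1/2}(S^{1/2}DS^{1/2})^{-1/2}S^{1/2}$. The two formulas give its two monotonicity properties. The function $F$ is the trace norm of $D^{1/2}S^{1/2}$, so it is symmetric in its arguments. This proves (i).

Part (ii) follows by the chain rule. For (iii), write $D^{1/2}S^{1/2}=(D^{1/2}W^{1/2})(W^{-1/2}S^{1/2})$ and bound the trace norm by the product of the Frobenius norms. ∎

**Proof of Theorem 4.**

*Invariants.* Consider a proposed update. Write $T=T(D,S)$, $T'=T(D,S')$ and $\Delta=T'-T$. By Lemma 2(i), $\Delta\succeq0$, so $X$, $D$ and $S$ all increase. The relation $X\succeq T(D,S)$ holds initially and is preserved, because
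$$X'=X-T+T'\succeq T(D,S')\succeq T(D',S').$$
Step 4 enforces (4), which implies $X_{ii}\le B$.

*One update.* The vector in Step 1 satisfies $cc^\top\preceq M_t$. It also satisfies $c^\top T^{-1}c>1$, since $T\not\succeq M_t$. As $\|c\|^2\le\operatorname{tr}M_t\le n$ and $S\succeq I$, we have $S'\preceq(1+1/B)S$. Hence
$$T'\preceq\sqrt{1+1/B}\;T\preceq\Big(1+\frac1{2B}\Big)T.$$
It follows that $\Delta\preceq X/(2B)$, and so $\Delta_{ii}\le1/2$.

Define the cost of the update as $a=\operatorname{tr}(D\Delta)=F(D,S')-F(D,S)$. By Lemma 2(ii),
$$a\ge\tfrac\lambda2\,c^\top T'^{-1}c\ge\lambda/3.\tag{6}$$
Since $u\le e^u-1\le1.04u$ for $0\le u\le1/26$,
$$a/13\le\operatorname{tr}D'-\operatorname{tr}D\le0.08\,a.\tag{7}$$
The trace of $D$ starts at $n$ and stays at most $2n$. By (6) and (7), at most $39n/\lambda=39n^2B$ updates are accepted.

*The module does not stop.* Suppose that $X^*$ has diagonal entries at most 1 and dominates $M_1,\dots,M_t$. Put $W=X^*+I$. Consider the $k$-th proposed update, made no later than step $t$, with all earlier ones accepted. Let $A$ be $n$ plus the total cost of these $k$ updates.

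Initially $F=n$. Each change of $S$ raises $F$ by its cost, and no change of $D$ lowers $F$. Thus $A\le F(D',S')$.

Every vector used so far has $cc^\top\preceq W$, that is, $c^\top W^{-1}c\le1$. With (6), this gives
$$\operatorname{tr}(S'W^{-1})\le n+k\lambda\le3A.$$
Since $D'$ is diagonal, $\operatorname{tr}(D'W)\le2\operatorname{tr}D'$. Lemma 2(iii) now yields $A^2\le6A\operatorname{tr}D'$, so $A\le6\operatorname{tr}D'$. Summing (7),
$$\operatorname{tr}D'\le n+0.08A\le n+0.48\operatorname{tr}D'.$$
Hence $\operatorname{tr}D'<2n$, and the update is accepted. The loop at step $t$ therefore ends with $X_t\succeq T(D,S)\succeq M_t$. ∎

**Proof of Theorem 5.** The matrices $X_t$ increase on every input, so Lemma 1 and Theorem 1(a) give exact safeness.

Feasibility implies $\gamma\le1$ by Theorem 3. If $\gamma\le1$, Theorem 4 gives $V_t\succeq(r_s^2/b)\,C_sC_s^\top$ for all $s\le t$. A frozen row has $(X_t)_{ii}>b$, so it contributes more than $2/\varepsilon$ to (4). Fewer than $\varepsilon n$ rows are therefore frozen, and none if $\varepsilon=1/n$. Lemma 1 gives (5). ∎

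### E. Proof of Theorem 6

Represent a two-cluster partition by the difference of its columns, a vector in $[-1,1]^n$. Then $\mathrm{gain}(Z,Y)=|\langle z,y\rangle|/(2n)$. Put $h_t(y)=\mathbb E|\langle z_t,y\rangle|$.

Rounding $y\in[-1,1]^n$ to independent signs with mean $y$ raises $|\langle z,y\rangle|$ in expectation by an amount in $[0,\sqrt n]$. Also $2n\delta_n\le3\sqrt n$. So, with $\tau=4\sqrt n$, the hypotheses and homogeneity give, for all $y\in\mathbb R^n$ and $s<t$,
$$h_t(y)\ge h_s(y)-\tau\|y\|_\infty,\qquad h_t(y)\ge\beta r_t|\langle c_t,y\rangle|-\tau\|y\|_\infty.\tag{8}$$

**Construction.** Let $L=\lfloor\frac18\log_2n\rfloor$, $m=\lfloor n/8^L\rfloor$ and $\theta=2\tau/m=O(n^{-1/8})$. Start with a family $\mathcal A_0$ of $4^L$ disjoint *active* cells, each of size $2^Lm$. Any remaining samples form one *retired* cell. Stage $\ell=1,\dots,L$ proceeds as follows, with $N=|\mathcal A_{\ell-1}|$.

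1. Split each $g\in\mathcal A_{\ell-1}$ into equal halves $g^+$ and $g^-$. Call the family of halves $\mathcal B$.
2. Take a Hadamard matrix of order $N$ with columns indexed by $\mathcal A_{\ell-1}$. For each row $\chi$, present the candidate $c_\chi$ that equals $\pm\chi(g)$ on $g^\pm$ and $+1$ outside the active cells. Its demand is $1/(12\sqrt N)$.
3. Divide $\mathcal B$ into quadruples. Keep one cell from each to form $\mathcal A_\ell$, and retire the others.

Thus $|\mathcal A_\ell|=4^L2^{-\ell}\ge2^L$, and every active cell has at least $m$ samples. The selections in Step 3 are fixed below.

**Every such sequence is feasible.** Let $\mathcal F$ consist of all retired cells and the cells of $\mathcal A_L$. The region active at the start of stage $\ell$ is a union of at most
$$\tfrac32\sum_{k=\ell}^L|\mathcal A_{k-1}|+|\mathcal A_L|\le3N$$
cells of $\mathcal F$. The vector $c_\chi-\mathbf 1$ vanishes outside this region and is constant, equal to $0$ or $-2$, on each of these cells. With $\|y\|_{\mathcal F}^2=\sum_{g\in\mathcal F}\langle\mathbf 1_g,y\rangle^2$, the Cauchy–Schwarz inequality gives
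$$|\langle c_\chi,y\rangle|\le|\langle\mathbf 1,y\rangle|+2\sqrt{3N}\,\|y\|_{\mathcal F}.$$
Let $z=\mathbf 1$ with probability $1/2$, and otherwise give the cells of $\mathcal F$ independent uniform signs. Khintchine's inequality, with constant $1/\sqrt3$, yields
$$\mathbb E|\langle z,y\rangle|\ge\frac12|\langle\mathbf 1,y\rangle|+\frac{\|y\|_{\mathcal F}}{2\sqrt3}\ge\frac{|\langle c_\chi,y\rangle|}{12\sqrt N}.$$
So the sequence is feasible, and (8) holds whatever selections are made.

**A bounded potential.** Let $z(g)$ be the mean of $z$ on $g$, and put
$$R_{\mathcal A}(z)=\Big(\frac1{|\mathcal A|}\sum_{g\in\mathcal A}z(g)^2\Big)^{1/2}\le1.$$
Let $z^\ell$ be the output after the last candidate of stage $\ell$. Set $\phi_\ell=\mathbb E R_{\mathcal A_\ell}(z^\ell)$ and $\phi_0=0$. Fix $\ell$ and write $\mathcal A=\mathcal A_{\ell-1}$.

*Safeness preserves the old potential.* Take independent standard normals $\xi_g$ and put $y_\xi=N^{-1/2}\sum_{g\in\mathcal A}\xi_g\mathbf 1_g/|g|$. Then
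$$R_{\mathcal A}(z)=\sqrt{\pi/2}\;\mathbb E_\xi|\langle z,y_\xi\rangle|,\qquad\mathbb E_\xi\|y_\xi\|_\infty\le1/m.$$
Averaging the first inequality of (8) over $\xi$ gives
$$\mathbb E R_{\mathcal A}(z^\ell)\ge\phi_{\ell-1}-\theta.\tag{9}$$
For $\ell=1$ this is trivial.

*Retention adds to it.* Put $d(g)=(z(g^+)-z(g^-))/2$ and $U(z)^2=\frac1N\sum_{g\in\mathcal A}d(g)^2$. Let $y_\chi$ be the restriction of $c_\chi$ to the active region, divided by the size of that region. Then
$$\langle c_\chi,y_\chi\rangle=1,\qquad\|y_\chi\|_\infty\le\frac1{Nm},\qquad\langle z,y_\chi\rangle=\frac1N\sum_g\chi(g)d(g).$$
By Parseval's identity and the Cauchy–Schwarz inequality, $U(z)\ge N^{-1/2}\sum_\chi|\langle z,y_\chi\rangle|$. Apply the second inequality of (8) when $c_\chi$ arrives, and the first from then to the end of the stage. This gives $\mathbb EU(z^\ell)\ge\beta/12-\theta$.

Since $z(g^\pm)=z(g)\pm d(g)$, we have $R_{\mathcal B}^2=R_{\mathcal A}^2+U^2$. Both $R_{\mathcal A}$ and $R_{\mathcal B}$ are at most 1, so $R_{\mathcal B}\ge R_{\mathcal A}+U^2/2$. Hence
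$$\mathbb ER_{\mathcal B}(z^\ell)\ge\mathbb ER_{\mathcal A}(z^\ell)+\tfrac12(\beta/12-\theta)_+^2.\tag{10}$$

*Selection loses almost nothing.* The law of $z^\ell$ is determined before Step 3. Choose one cell uniformly and independently from each quadruple. For fixed $z$, the value $R_{\mathcal A_\ell}(z)^2$ is an average of at least $2^L$ independent variables in $[0,1]$, and its mean is $R_{\mathcal B}(z)^2$. Using $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$, the expected difference between $R_{\mathcal A_\ell}(z)$ and $R_{\mathcal B}(z)$ is at most $2^{-L/4}$ in absolute value. We can therefore fix a selection with
$$\phi_\ell\ge\mathbb ER_{\mathcal B}(z^\ell)-2^{-L/4}.\tag{11}$$
It depends on the law of the output and not on its realization, so the resulting sequence is deterministic.

**Conclusion.** Summing (9)–(11) over the stages,
$$1\ge\phi_L\ge\tfrac L2(\beta/12-\theta)_+^2-L(\theta+2^{-L/4}).$$
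For large $n$ the subtracted term is at most 1. Thus $\beta\le24/\sqrt L+12\theta=O(1/\sqrt{\log n})$. ∎

### F. Proof of Corollary 1

A vector $q$ equals $R^\top\ell$ for some $\|\ell\|_2\le1$ exactly when $qq^\top\preceq R^\top R$. Appending rows to $R$ adds an arbitrary positive semidefinite matrix to $R^\top R$. So the task is to maintain increasing matrices $X_t\succeq q_tq_t^\top$, at cost $\max_i\sqrt{(X_t)_{ii}}$. Let $\mathrm{OPT}_t$ be the offline optimum, and ignore any initial zero vectors.

**Upper bound.** Let $g$ be the least integer power of two with $g\ge\mathrm{OPT}_t$. Run the covering module on $q_tq_t^\top/g^2$, and start a new copy whenever $g$ changes. Output the sum of all copies, each multiplied by its own $g^2$. By Theorem 4 this sum increases and dominates $q_tq_t^\top$. Its diagonal entries are at most $\frac43Bg^2\le\frac{16}3B\,\mathrm{OPT}_t^2$.

**Lower bound.** Suppose that an algorithm has ratio $\alpha\ge1$. Given a feasible two-cluster sequence, feed it $q_t=r_tc_t$. By Theorem 1(b), $q_t=\mathbb E[\sigma_tz]$ for a witness $z$ and random signs $\sigma_t$. Hence $q_tq_t^\top\preceq\mathbb E[zz^\top]$, and $\mathrm{OPT}_t\le1$.

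The matrices $V_t=\frac12(X_t/\alpha^2+J)$ increase and have diagonal entries at most 1. Since $C_tC_t^\top=\frac12(c_tc_t^\top+J)$, they dominate $(r_t/\alpha)^2C_tC_t^\top$. Lemma 1 gives an exactly safe rule with $\beta=1/(8\pi\alpha)$. Theorem 6 then forces $\alpha=\Omega(\sqrt{\log n})$. ∎
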